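# Sharp Waiting Time for Deterministic Impulse Control with Terminal State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** An impulse control problem in $\mathbb R^n$, $n\ge2$, is considered. The impulses belong to a closed convex cone $K\ne\{0\}$, and the terminal state must lie in the closure of a convex domain $D$ with recession cone $D_\infty$. We ask how soon a drift with Lipschitz constant $L$ can make the value function finite at every state. The threshold is $\omega/L$, where $\omega$ is the angle between $K$ and $D_\infty-K$. On a shorter horizon every such drift fails. On any longer horizon a smooth autonomous drift succeeds, with two impulses. Suppose further that $\omega>0$ and that $D$ lies within a bounded distance of $D_\infty$. Then the horizon $\omega/L$ is itself too short. On the horizon $(\omega+\varepsilon)/L$, $0<\varepsilon\le1$, the least growth coefficient of the value function is of order $\varepsilon^{-\beta}$, provided the impulse cost grows like $|\xi|^\beta$, $0<\beta\le1$, and the other costs grow more slowly. Linear time-invariant drifts are also discussed.

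**Keywords:** Optimal impulse control, terminal state constraint, domain of the value function, waiting time, maximal angle of a cone.

**AMS Mathematics Subject Classification.** 49N25, 93B05, 34A37.

## 1 Introduction

When controls can act only in the directions of a cone, the drift has to supply the missing directions, and this takes time. Controllability of linear systems under such constraints was studied by Saperstone–Yorke [11] and Brammer [2]; see [10] for recent reachability criteria. Lohéac–Trélat–Zuazua [7] showed that non-negativity of the control may produce a positive minimal time. When this happens and the system matrix has a real eigenvalue, they obtained a minimal time control made of finitely many Dirac impulses. Waiting times also occur for semilinear heat equations [9]. For nonlinear finite-dimensional systems, Caillau–Dell'Elce–Herasimenka–Pomet [3] gave controllability conditions in terms of the control directions transported by the drift. In these works the drift is given.

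The same phenomenon appears in optimal impulse control with a terminal state constraint, as formulated by Zhou–Feng–Yong [15]. Their continuity theorem for the value function assumes $D-K=\mathbb R^n$, so that one last impulse can always meet the constraint. Without this assumption, the value function may be infinite somewhere. In Example 2.5 of [15], the drift is a planar rotation of unit speed, $K$ is a quadrant and $D$ is a disk. There, all states are feasible exactly when the remaining time exceeds $\pi/2$. This suggests a question: can another drift with the same Lipschitz constant, perhaps nonlinear, time-varying or in a higher dimension, do better? More generally, what is the shortest wait that $K$ and $D$ permit?

The main contribution of this paper is the answer to this question. For $n\ge2$, any closed convex cone $K\neq\{0\}$ and any convex domain $D$, the threshold is
$$\frac{\omega}{L},\qquad \omega=\angle(K,\,D_\infty-K).$$
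For bounded $D$, the number $\omega$ is $\pi$ minus the maximal angle of $K$, a quantity studied by Iusem–Seeger [4]. In particular, the threshold for the positive orthant and a bounded target is $\pi/(2L)$ in every dimension, and the example of [15] is extremal. We know of no earlier sharp bound of this kind. The closest result in spirit is Yorke's theorem [14] that a non-constant periodic orbit of an $L$-Lipschitz autonomous equation has period at least $2\pi/L$.

As in Yorke's theorem, the starting point is that the difference of two trajectories turns with angular speed at most $L$. However, an impulse can turn this difference away from $K$ instantly, and the number of impulses is not bounded. We overcome this by comparing the distances to two cones, instead of following one angle.

Next we ask what it costs to work near the threshold, in the spirit of Seidman's question on fast controls [12]. For $\omega>0$ and a class of targets containing the bounded and the conic ones, an excess time $\varepsilon/L$ forces a total impulse of order $|x|/\varepsilon$ for some large initial states $x$. This order is attained. Finally, linear time-invariant drifts reach the threshold whenever $0<\omega<\pi$. If $K$ is a ray and $D$ is bounded, they need the time $n\pi/(2L)$ for even $n$ and never succeed for odd $n$, whereas the threshold for nonlinear autonomous drifts is $\pi/L$. The lower bound $n\pi/(2L)$ is an application of an inequality of Obrechkoff [8].

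The problem is formulated in Section 2, and the threshold is found in Section 3. Section 4 treats the value function near the threshold, and Section 5 treats linear time-invariant drifts. Section 6 contains some closing comments.

## 2 Preliminary Results

This section fixes the setting and introduces the critical angle.

### 2.1 Formulation of the problem

Norms are Euclidean, $B_r$ is the closed ball of radius $r$ centered at the origin, and $\mathbb R_+=[0,\infty)$. For $L>0$, let $\mathscr F_L$ be the set of continuous maps $f:[0,T]\times\mathbb R^n\to\mathbb R^n$ with
$$|f(s,x)-f(s,x')|\le L|x-x'|.$$
Following [15], consider the state equation
$$X(s)=x+\int_t^sf(\tau,X(\tau))d\tau+\sum_k\xi_k\mathbf 1_{[\tau_k,T]}(s),\qquad s\in[t,T].\tag{2.1}$$
The sum is finite, $\tau_k\in[t,T]$, $\xi_k\in K$, and $X(t-0)=x$. The control is *admissible* if $X(T)\in\bar D$. Let $\mathscr Y_f(t)$ be the set of *feasible* states, that is, those $x$ having an admissible control. The solution $X_0(\cdot\,;t,x)$ without impulses is called *free*. The map $x\mapsto X_0(T;t,x)$ is a bi-Lipschitz bijection of $\mathbb R^n$.

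The value function $V_f(t,x)$ is the infimum over admissible controls of
$$\int_t^Tg(s,X(s))ds+h(X(T))+\sum_k\ell(\tau_k,X_k^-,\xi_k),$$
where $X_k^-$ is the state just before the $k$-th impulse, and $\inf\varnothing=\infty$.

Write $D_\infty=\{c\mid \bar D+\mathbb R_+c\subseteq\bar D\}$ for the recession cone. It is closed and convex, and it contains every limit of $d_j/m_j$ with $d_j\in\bar D$ and $m_j\to\infty$. We use the following hypotheses.

**(H1)** $n\ge2$, $K\ne\{0\}$ is a closed convex cone, and $D\ne\mathbb R^n$ is non-empty, open and convex.

**(H1′)** (H1) holds, and $\bar D\subseteq D_\infty+B_r$ for some $r>0$.

**(H2)** The maps $g,h,\ell$ are continuous and non-negative. For some $\ell_0,\ell_1>0$ and $\beta\in(0,1]$,
$$\ell_0|\xi|^\beta\le\ell(s,x,\xi)\le\ell_1(1+|\xi|^\beta).$$

Bounded targets and translates of cones satisfy the extra condition in (H1′). A fixed cost per impulse is allowed by (H2). Clearly, $V_f(t,x)<\infty$ if and only if $x\in\mathscr Y_f(t)$. Our question is the following.

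**Problem (W).** Given $K$, $D$ and $L$, for which horizons $T-t$ is there an $f\in\mathscr F_L$ with $\mathscr Y_f(t)=\mathbb R^n$?

Put $\Lambda=L(T-t)$. By a change of time, any argument about trajectories may be *normalized* so that $L=1$, $t=0$ and $T=\Lambda$.

### 2.2 The critical angle

For sets $P,Q$ containing non-zero vectors, let
$$\angle(P,Q)=\inf\{\angle(p,q)\mid p\in P\setminus\{0\},\ q\in Q\setminus\{0\}\}\in[0,\pi].$$
Define
$$\omega=\angle(K,D_\infty-K).\tag{2.2}$$
If $D$ is bounded, then $\omega=\pi-\max\{\angle(p,q)\mid p,q\in K\setminus\{0\}\}$.

We recall a consequence of the compactness of the unit sphere. If two closed convex cones $P_1,P_2$ meet only at $0$, then $|p_1-p_2|\ge c(|p_1|+|p_2|)$ on $P_1\times P_2$ for some $c>0$. In particular, $P_1-P_2$ is closed.

**Lemma 2.1.** *Let (H1) hold. There are unit vectors $u\in K$ and $w\in D_\infty-K$ with $\angle(u,w)=\omega$. If $\omega>0$, then $K\cap D_\infty=K\cap(-K)=\{0\}$ and $D_\infty-K$ is closed. If $\omega=\pi$, then $K=\mathbb R_+u$ and $D_\infty\subseteq-K$.*

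*Proof.* If $K\cap D_\infty\ne\{0\}$, take $u=w$ in this intersection. Otherwise $D_\infty-K$ is closed, and the infimum is attained by compactness. The other assertions follow from $D_\infty\cup(-K)\subseteq D_\infty-K$. ∎

We fix such a pair and write $w=w_D-w_K$ with $w_D\in D_\infty$ and $w_K\in K$. Then
$$X(T-0)\in\bar D+mw,\ m\ge0\quad\Longrightarrow\quad X(T-0)+mw_K\in\bar D.\tag{2.3}$$
We also fix a plane $\Pi$ through the origin containing $u$ and $w$. Let $G$ be a quarter turn on $\Pi$ and zero on $\Pi^\perp$, oriented so that $e^{\omega G}u=w$.

## 3 The Sharp Waiting Time

We first estimate how fast an impulsive trajectory can turn, and then apply the estimate to Problem (W).

### 3.1 A turning estimate

Let $P$ be a closed convex cone. A *$P$-path* on a compact interval is a right-continuous map $z(\cdot)$ with the following properties:

- It has finitely many jumps, all belonging to $P$. Its initial value is counted as a jump from $0$.
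- Between jumps, it is $C^1$ up to the endpoints and satisfies $|z'|\le|z|$.

Between two jumps, such a path is either identically zero or never zero. For a solution $X$ of the normalized equation (2.1), the difference $z=X-X_0$ is a $K$-path. By Gronwall's inequality,
$$\sup|z|\le e^\Lambda\sum_k|\xi_k|.\tag{3.1}$$

One might hope that $\angle(z(s),K)$ grows at most at unit speed. The following example shows that this is false.

**Example 3.1.** Let $K=\{x\in\mathbb R^3\mid x_3=0,\ x_2\ge\eta|x_1|\}$ with $\eta>0$ small. The vector $(1,\eta,\eta)$ makes an angle less than $\eta$ with $K$. The impulse $(-1,\eta,0)\in K$ takes it to $(0,2\eta,\eta)$, whose angle with $K$ is $\arctan\frac12$.

Nevertheless, such jumps do not help the path to reach a cone containing $-K$.

**Lemma 3.2.** *Let $P\ne\{0\}$ and $Q$ be closed convex cones with $-P\subseteq Q$ and $\angle(P,Q)\ge\theta>0$. Let $z(\cdot)$ be a $P$-path on $[0,\Lambda]$.*

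*(i) If $\Lambda<\theta$, then $z(\Lambda)\notin Q\setminus\{0\}$.*

*(ii) If $z(\Lambda)+B_m\subseteq Q$ for some $m>0$, then $m\le(\Lambda-\theta)\sup|z|$.*

*Proof.* (i) Decreasing $\theta$ if necessary, we may assume $\Lambda<\theta<\pi$. Let $\sigma(\alpha)=\sin(\min\{\alpha,\pi/2\})$ on $[0,\pi]$. This function is $C^1$, and $\sigma'=\sqrt{1-\sigma^2}$. For $z\ne0$,
$$a(z):=\operatorname{dist}(z,P)=|z|\,\sigma(\angle(z,P)),\qquad b(z):=\operatorname{dist}(z,Q)=|z|\,\sigma(\angle(z,Q)).$$
The two angles have sum at least $\theta$. Hence, for $\psi\in(0,\theta)$, either the first is at least $\psi$ or the second is at least $\theta-\psi$. This gives
$$|z|\le\max\Big\{\frac{a(z)}{\sigma(\psi)},\frac{b(z)}{\sigma(\theta-\psi)}\Big\}.\tag{3.2}$$

Take $\psi(s)=\eta+(1+\eta)s$, with $\eta>0$ so small that $\psi(\Lambda)<\theta$. Set
$$\sigma_1=\sigma(\psi(s)),\qquad\sigma_2=\sigma(\theta-\psi(s)),\qquad H(s)=\frac{b(z(s))}{\sigma_2}-\frac{a(z(s))}{\sigma_1}.$$
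We may assume $z\not\equiv0$. Just after the first non-zero jump, $z\in P\setminus\{0\}$, so $H>0$. For $p\in P$, the inclusions $P+p\subseteq P$ and $Q-p\subseteq Q$ give
$$a(z+p)\le a(z),\qquad b(z+p)\ge b(z).$$
Thus no jump decreases $H$.

Suppose that $H$, or its left limit, vanishes at a later time, and consider the first such time. Below, all quantities are taken from the left at that time. We have $z\ne0$ and, by (3.2),
$$a(z)=\rho\sigma_1,\qquad b(z)=\rho\sigma_2\qquad\text{for some }\rho\ge|z|.$$
So $z\notin P\cup Q$, and $a,b$ are differentiable at $z$ with unit gradients. By homogeneity, $\langle\nabla a,z\rangle=a$ and $\langle\nabla b,z\rangle=b$. Therefore the vector $\nabla b/\sigma_2-\nabla a/\sigma_1$ is orthogonal to $z$.

The component of $\nabla a$ orthogonal to $z$ has length
$$\sqrt{1-a^2/|z|^2}\le\sqrt{1-\sigma_1^2},$$
and likewise for $\nabla b$. Consequently,
$$\Big|\frac{\nabla b}{\sigma_2}-\frac{\nabla a}{\sigma_1}\Big|\le\Gamma:=\frac{\sqrt{1-\sigma_1^2}}{\sigma_1}+\frac{\sqrt{1-\sigma_2^2}}{\sigma_2}.$$
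Here $\Gamma>0$, because $\theta<\pi$. It follows that
$$H'=\Big\langle\frac{\nabla b}{\sigma_2}-\frac{\nabla a}{\sigma_1},z'\Big\rangle+(1+\eta)\rho\Gamma\ge-|z|\Gamma+(1+\eta)\rho\Gamma>0.$$
This is impossible at a zero approached through positive values. Hence $H(\Lambda)>0$, and $z(\Lambda)\notin Q$.

(ii) Since $Q\ne\mathbb R^n$, we have $0\notin\operatorname{int}Q$. By (i), $z(s)\notin\operatorname{int}Q$ for $s<\theta$. In particular $\Lambda\ge\theta$. For $s<\theta$, write
$$z(s)=z(\Lambda)-\int_s^\Lambda z'(\tau)d\tau-p,$$
where $p\in P$ is the sum of the jumps in $(s,\Lambda]$. As $-p\in Q$, the right-hand side would lie in $\operatorname{int}Q$ if the integral had norm less than $m$. Thus $m\le(\Lambda-s)\sup|z|$. Let $s\uparrow\theta$. ∎

### 3.2 Domain of the value function

For $\zeta\in\mathbb R^n$, define
$$\Theta(\zeta)=\begin{cases}0,&\zeta\in\bar D-K,\\ \angle(K,\bar D-K-\zeta),&\zeta\notin\bar D-K.\end{cases}$$
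The next result bounds the domain of the value function using only the free flow.

**Proposition 3.3.** *Let (H1) hold. For every $f\in\mathscr F_L$,*
$$\mathscr Y_f(t)\subseteq\{x\mid\Theta(X_0(T;t,x))\le L(T-t)\}.\tag{3.3}$$
*Conversely, if $\Theta(\zeta)<L(T-t)$, then $\zeta$ is a feasible equilibrium of some affine $f\in\mathscr F_L$.*

*Proof.* Let $X$ be an admissible trajectory and $\zeta=X_0(T;t,x)$. We may assume $\Theta(\zeta)>0$. Then $q=X(T)-\zeta\notin K$, so the convex cone $Q=\mathbb R_+q-K$ is closed. Positive multiples of elements of $q-K$ are dense in $Q$, and $q-K\subseteq\bar D-K-\zeta$. Hence $\angle(K,Q)\ge\Theta(\zeta)$. After normalization, $X-X_0$ is a $K$-path ending at $q\in Q\setminus\{0\}$. Lemma 3.2(i) gives (3.3).

For the converse, take $f=0$ if $\zeta\in\bar D-K$. Otherwise, choose a unit vector $p\in K$ and $q=d-k-\zeta$, with $d\in\bar D$ and $k\in K$, such that $\angle(p,q)<\Lambda$. Let $f$ be a rotation about $\zeta$, of speed at most $L$, which turns $p$ into $q/|q|$ in time $T-t$. The impulses $|q|p$ at $t$ and $k$ at $T$ steer $\zeta$ to $d$. ∎

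We now come to the main result.

**Theorem 3.4.** *Let (H1) hold.*

*(i) If $L(T-t)<\omega$, then $\mathscr Y_f(t)\ne\mathbb R^n$ for every $f\in\mathscr F_L$. More precisely, there is an $R$, independent of $f$, such that $x$ is infeasible whenever $X_0(T;t,x)\in K\setminus B_R$.*

*(ii) If $L(T-t)>\omega$, there is a time-independent $f\in\mathscr F_L$ of class $C^\infty$, with $f(0)=0$, for which every state has an admissible control with at most two impulses.*

*Proof.* (i) By (3.3), it suffices to exclude a sequence $\zeta_j\in K$ with $|\zeta_j|\to\infty$ and $\Theta(\zeta_j)\le\Lambda$. Given such a sequence, choose $d_j\in\bar D$ and $k_j\in K$ so that $q_j=d_j-k_j-\zeta_j$ either vanishes or satisfies $\angle(q_j,K)\le\Lambda+1/j$.

Since $K\cap(-K)=\{0\}$, we have $m_j:=|d_j|+|k_j+\zeta_j|\to\infty$. Along a subsequence,
$$\frac{d_j}{m_j}\to c\in D_\infty,\qquad\frac{k_j+\zeta_j}{m_j}\to k\in K,\qquad|c|+|k|=1.$$
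As $K\cap D_\infty=\{0\}$, the limit $c-k$ of $q_j/m_j$ is non-zero. Thus $\omega\le\angle(c-k,K)\le\Lambda$, a contradiction.

(ii) Let $E$ be a finite-dimensional Euclidean space and $\eta>0$. There is a smooth $\eta$-Lipschitz map $\varphi:\mathbb R\to E$, vanishing on $(-\infty,1]$, such that
$$\text{every point of }E\text{ is the limit of }\varphi(R_j)\text{ for some }R_j\to\infty.\tag{3.4}$$
To obtain it, run slowly through a sequence in which each point of a countable dense set occurs infinitely often.

Fix $x\in\mathbb R^n$ and $d\in D$. Since $D$ is open, (2.3) reduces our task to finding one impulse before $T$, and an $m\ge0$, that make $X(T-0)-mw$ arbitrarily close to $d$. Below, subscripts $E$ and $\Pi$ denote orthogonal projections.

*Case 1. $\omega=0$.* Then $w=u$. Take $E=u^\perp$, $\eta=L$ and $f(x)=\varphi(\langle x,u\rangle)$. For large $R$, apply the impulse $(R-\langle x,u\rangle)u$ at time $t$. It leads to
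$$X(T-0)=Ru+x_E+(T-t)\varphi(R).$$
Take $m=R-\langle d,u\rangle$ and use (3.4).

*Case 2. $\omega>0$.* Choose $a$ with $\omega/(T-t)<a<L$. Take $E=\Pi^\perp$, $\eta=L-a$, and
$$f(y,z)=(aGy,\varphi(|y|)),\qquad(y,z)\in\Pi\times E.$$
This map is smooth and belongs to $\mathscr F_L$. Let $(y_0,z_0)$ be the free trajectory from $x$. For large $R$, there are unique $\lambda_R(\tau)>0$ and $m_R>0$ with
$$|y_0(\tau)+\lambda_R(\tau)u|=R\quad(\tau\in[t,T]),\qquad|d_\Pi+m_Rw|=R.$$
Write these two vectors as $Re^{\alpha_R(\tau)G}u$ and $Re^{(\omega+\gamma_R)G}u$. Here $\alpha_R$ is continuous, $\alpha_R\to0$ uniformly, and $\gamma_R\to0$.

The number $\tau_*=T-\omega/a$ lies in $(t,T)$. By the intermediate value theorem, there are times $\tau_R\to\tau_*$ with
$$\alpha_R(\tau_R)+a(T-\tau_R)=\omega+\gamma_R.$$
Apply the impulse $\lambda_R(\tau_R)u$ at $\tau_R$. From then on $|y|=R$, and so
$$X(T-0)-m_Rw=\big(d_\Pi,\ z_0(\tau_R)+(T-\tau_R)\varphi(R)\big).$$
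By (3.4), the right-hand side tends to $d$ along a suitable sequence $R_j\to\infty$. ∎

Thus neither time dependence of the drift nor the use of more than two impulses lowers the threshold. For a bounded target, the threshold is $\pi/(2L)$ for an orthant, $(\pi-2\gamma)/L$ for a circular cone of half-aperture $\gamma<\pi/2$, and $\pi/L$ for a ray.

## 4 The Value Function near the Critical Horizon

It remains to examine horizons equal or close to $\omega/L$. An example shows that the shape of $D$, and not only its recession cone, now matters.

**Example 4.1.** In $\mathbb R^2$, let $K=\mathbb R_+(1,0)$ and $D=\{x_2>x_1^2\}$. Then $\omega=\pi/2$. A quarter turn sends $x+(\lambda,0)$ to $(-x_2,x_1+\lambda)$, which lies in $D$ for large $\lambda$. So every state is feasible already at the critical horizon.

Hypothesis (H1′) excludes this behavior. Define the growth coefficient
$$\mathcal G(f)=\limsup_{|x|\to\infty}\frac{V_f(t,x)}{|x|^\beta}\in[0,\infty].$$

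**Theorem 4.2.** *Let (H1′) and (H2) hold, let $\omega>0$, and let $L(T-t)=\omega+\varepsilon$ with $0\le\varepsilon\le1$. There are constants $c_0,C_0>0$, depending only on $K,D,\ell_0,\ell_1,\beta$, such that the following hold.*

*(i) If $\varepsilon=0$, then $\mathscr Y_f(t)\ne\mathbb R^n$ for every $f\in\mathscr F_L$.*

*(ii) If $\varepsilon>0$, then $\mathcal G(f)\ge c_0\varepsilon^{-\beta}$ for every $f\in\mathscr F_L$.*

*(iii) If $\varepsilon>0$ and $\sup_sg(s,x)+h(x)=o(|x|^\beta)$ as $|x|\to\infty$, then some smooth $f(s,x)=A(s)x$ in $\mathscr F_L$ satisfies $\mathscr Y_f(t)=\mathbb R^n$ and $\mathcal G(f)\le C_0\varepsilon^{-\beta}$.*

The case $\omega=\pi$ is the delicate one. It requires a stability result: a path which reverses its direction in nearly minimal time follows a rotation closely during the first part of the motion. In the following lemma and its proof, $C$ denotes absolute constants, and $I=[\pi/12,\pi/6]$.

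**Lemma 4.3.** *Let $\kappa_0=\pi/72$, $0\le\varepsilon\le\kappa_0$, and $|u|=1$. Let $Z$ be an $\mathbb R_+u$-path on $[0,\pi+\varepsilon]$ with*
$$Z(\pi+\varepsilon)=-Ru+y,\qquad R>0,\quad|y|\le\kappa_0R.$$
*Then there are a unit vector $v\perp u$ and a number $\rho\in[R/C,\ \sup|Z|]$ such that, with $N(s)=u\cos s+v\sin s$ and $\delta=\varepsilon+|y|/\rho$,*
$$\int_I\big(|Z-\rho N|^2+|Z'-\rho N'|^2\big)ds\le C\rho^2\delta,\tag{4.1}$$
$$\int_I\big(|Z|^2-|Z'|^2\big)ds\le C\rho^2\delta,\tag{4.2}$$
$$-\langle y,v\rangle\le\varepsilon\sup|Z|.\tag{4.3}$$

*Proof.* Put $\Lambda=\pi+\varepsilon$ and $\alpha(s)=\angle(Z(s),u)$, with the convention $\angle(0,u)=0$. Jumps do not increase $\alpha$, and between jumps $\alpha$ is $1$-Lipschitz. So the delay $m(s)=s-\alpha(s)$ is non-decreasing, with
$$m(0)=0,\qquad m(\Lambda)\le\varepsilon+\arcsin\kappa_0\le\pi/24.$$
In particular, $\alpha\ge\pi/24$ and $Z\ne0$ on $[\pi/12,\Lambda]$.

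Let $s_1$ be the first time at which $\alpha\ge\pi/2$. Since $\alpha$ has no upward jumps, $\alpha(s_1)=\pi/2$ and $s_1=\pi/2+m(s_1)$. Define $\rho>0$ and the unit vector $v$ by $Z(s_1)=\rho v$.

Consider a jump in $(\pi/12,\Lambda]$ which changes the angle from $\alpha^-$ to $\alpha^+$. If $\alpha^-=\pi$, then $\alpha^+=\pi$ and $|Z|$ decreases. Otherwise, since the component of $Z$ orthogonal to $u$ is preserved, $\log|Z|$ changes by
$$\log\frac{\sin\alpha^-}{\sin\alpha^+}\le C(\alpha^--\alpha^+).\tag{4.4}$$
Up to time $s_1$ this change is non-negative. The jumps of $\alpha$ have total size at most $m(\Lambda)$. Hence $R/2\le|Z(\Lambda)|\le C\rho$, which gives the lower bound on $\rho$ and shows that $\delta\le C$.

We claim that
$$m(s_1)\le C\delta.\tag{4.5}$$
On $[s_1,\Lambda]$, put $A=Z'Z^\top/|Z|^2$. Then $\|A\|\le1$ and $Z'=AZ$. Let $Y$ be the continuous solution of $Y'=AY$ with $Y(\Lambda)=y$. The difference $Z-Y$ has the same jumps as $Z$ and satisfies $|(Z-Y)'|\le|Z-Y|$. Its angle with $u$ is at most $\pi/2+C|y|/\rho$ at $s_1$, and equals $\pi$ at $\Lambda$. Therefore $\Lambda-s_1\ge\pi/2-C|y|/\rho$, which is (4.5).

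On $[\pi/12,s_1]$, write
$$Z=|Z|\,(u\cos\alpha+\nu\sin\alpha),\qquad E=-u\sin\alpha+\nu\cos\alpha.$$
The unit vector $\nu(s)\perp u$ has no jumps, and $\nu(s_1)=v$. Between jumps we have the orthogonal decomposition
$$\frac{Z'}{|Z|}=(\log|Z|)'\frac Z{|Z|}+\alpha'E+\nu'\sin\alpha.$$
Since $|Z'|\le|Z|$ and $1-(\alpha')^2\le2(1-\alpha')=2m'$, it follows that
$$|(\log|Z|)'|^2+|\nu'|^2\sin^2\alpha\le2m',\qquad\Big|\frac{Z'}{|Z|}-E\Big|^2\le2m',\qquad1-\frac{|Z'|^2}{|Z|^2}\le2m'.\tag{4.6}$$
By (4.5), the integral of $m'$ and the sum of the jumps of $m$ up to $s_1$ are both at most $C\delta$. The first inequality in (4.6), the Cauchy–Schwarz inequality and (4.4) now give
$$\big|\log(|Z|/\rho)\big|+|\nu-v|+|\alpha-s|\le C\sqrt\delta\qquad\text{on }[\pi/12,s_1].$$
Together with the other two inequalities in (4.6), this proves (4.1) and (4.2).

Finally, let
$$P=\mathbb R_+u+\mathbb R_+v,\qquad Q=\{q\mid\langle q,u\rangle\le0,\ \langle q,v\rangle\le0\}.$$
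Then $-P\subseteq Q$ and $\angle(P,Q)\ge\pi/2$. The restriction of $Z$ to $[s_1,\Lambda]$ is a $P$-path on an interval of length at most $\pi/2+\varepsilon$. If $b=-\langle y,v\rangle>0$, then $Z(\Lambda)+B_b\subseteq Q$. Lemma 3.2(ii) gives (4.3). ∎

*Proof of Theorem 4.2.* Normalize time, so that $\Lambda=\omega+\varepsilon\le\pi+1$. Let $M(x)$ be the infimum of $\sum_k|\xi_k|$ over admissible controls. Since $\beta\le1$, we have $V_f(t,x)\ge\ell_0M(x)^\beta$. Thus (ii) will follow from
$$\limsup_{|x|\to\infty}\frac{M(x)}{|x|}\ge\frac c\varepsilon,\tag{4.7}$$
with $c>0$ depending only on $K$ and $D$.

*Step 1. Proof of (i) and (ii) for $\omega<\pi$.* We first find a closed convex cone $Q\supseteq D_\infty-K$ with non-empty interior and $\angle(K,Q)\ge\omega$.

If $\omega\le\pi/2$, add to $D_\infty-K$ the orthogonal complement of its span. This span contains $K$. Adding an orthogonal vector leaves inner products with $K$ unchanged and increases the norm. Since $\cos\omega\ge0$, the angle condition is preserved.

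If $\pi/2<\omega<\pi$, take
$$Q=\{q\mid\langle q,k\rangle\le|q|\cos\omega\ \text{ for all unit }k\in K\}.$$
This cone is convex because $\cos\omega<0$. The vector $q=w-u$ satisfies $|q|<2$ and $\langle q,k\rangle\le2\cos\omega<|q|\cos\omega$ for all unit $k\in K$. So it is an interior point.

Choose a unit vector $p$ and $\gamma>0$ with $p+B_\gamma\subseteq Q$. Let $x_R$ be the state whose free trajectory ends at $-Rp$. Then $|x_R|\to\infty$ and $|x_R|\le e^\Lambda R+O(1)$ as $R\to\infty$. For an admissible trajectory $X$ from $x_R$, the $K$-path $z=X-X_0$ ends in $Rp+D_\infty+B_r$. Thus $z(\Lambda)+B_{\gamma R-r}\subseteq Q$ for large $R$. By Lemma 3.2(ii) and (3.1),
$$\gamma R-r\le\varepsilon e^\Lambda\sum_k|\xi_k|.$$
For $\varepsilon=0$ this is impossible, and for $\varepsilon>0$ it gives (4.7).

*Step 2. Proof of (i) and (ii) for $\omega=\pi$.* Now $K=\mathbb R_+u$ and $\bar D\subseteq B_r-K$. In this step, $C$ denotes absolute constants. We show that the following statement is false when the absolute constant $\kappa\in(0,\kappa_0/2)$ is small enough:
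$$\text{every sufficiently large }x\text{ has an admissible control with }\ \varepsilon\Big(|x|+\sum_k|\xi_k|\Big)\le\kappa^2|x|.\tag{4.8}$$

Suppose (4.8) holds. Then $\varepsilon\le\kappa^2$. Let $\bar x$ be the state whose free trajectory ends at $0$, and let $R$ be large, in particular $R\ge r/\kappa^2$.

Given an admissible trajectory $X_i$ from a state $x_i$, write $X_i(\Lambda)\in d_i-K$ with $d_i\in B_r$. Let $W_i$ be the free trajectory ending at $d_i$, and reverse time by setting
$$Z_i(s)=W_i(\Lambda-s)-X_i\big((\Lambda-s)-0\big).$$
Then $Z_i$ is a $K$-path, and $|Z_i(\Lambda)-(\bar x-x_i)|\le Cr$.

First take $x_1=\bar x+Ru$, with a control as in (4.8). Lemma 4.3, applied to $Z_1$, provides $v_1,\rho_1,\delta_1,N_1$. Next take
$$x_2=\bar x+Ru+\kappa Rv_1,$$
again with a control as in (4.8), and obtain $v_2,\rho_2,\delta_2,N_2$. The lemma applies for large $R$, because the vectors $y_i=Z_i(\Lambda)+Ru$ satisfy
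$$|y_1|\le Cr,\qquad|y_2+\kappa Rv_1|\le Cr.$$

Gronwall's inequality in the original time direction and (4.8) give $\varepsilon\sup|Z_i|\le C\kappa^2R$. Since $R/C\le\rho_i\le\sup|Z_i|$, we obtain
$$\rho_i\delta_i\le C\kappa R,\qquad\delta_i\le C\kappa.\tag{4.9}$$
By (4.3) for $Z_2$, we also have $\kappa R\langle v_1,v_2\rangle\le C\kappa^2R$. Hence $\langle v_1,v_2\rangle\le\frac12$ for small $\kappa$. So the two paths turn in different directions, and we show that a single drift in $\mathscr F_1$ cannot produce both.

Put
$$q_{ij}=\int_I\big(\langle Z_i,Z_j\rangle-\langle Z_i',Z_j'\rangle\big)ds.$$
On $I$,
$$\langle N_1,N_2\rangle-\langle N_1',N_2'\rangle=(1-\langle v_1,v_2\rangle)\cos2s\ge\tfrac14.$$
Therefore (4.1), (4.2) and (4.9) yield
$$q_{12}\ge\Big(\frac\pi{48}-C\sqrt\kappa\Big)\rho_1\rho_2,\qquad q_{11}+q_{22}\le C\kappa R(\rho_1+\rho_2)\le C\kappa\rho_1\rho_2.\tag{4.10}$$
On the other hand, the Lipschitz condition gives
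$$|Z_1'-Z_2'|\le|X_1-X_2|+|W_1-W_2|\le|Z_1-Z_2|+Cr,$$
where $X_i$ and $W_i$ are evaluated at $\Lambda-s$. Squaring, integrating and using (4.1), we find
$$2q_{12}-q_{11}-q_{22}\le Cr(\rho_1+\rho_2+r)\le C\kappa\rho_1\rho_2.$$
For small $\kappa$, this contradicts (4.10). So (4.8) is false.

For $\varepsilon=0$, this proves (i). For $\varepsilon>0$, it gives
$$1+\limsup_{|x|\to\infty}M(x)/|x|\ge\kappa^2/\varepsilon.$$
Moreover, a state whose free trajectory ends at $Ru$ has $M(x)\ge e^{-\Lambda}(R-r)$ by (3.1). So the upper limit is also at least $e^{-2\Lambda}$. These two bounds imply (4.7).

*Step 3. Proof of (iii).* Fix a smooth curve $\chi:[0,1]\to\mathbb R^n$ which vanishes near $0$ and $1$ and passes through all the signed coordinate vectors $\pm e_i$. On $[0,\varepsilon/2]$, put
$$U(s)=\mathrm{Id}+\eta\varepsilon\,\chi(2s/\varepsilon)u^\top,\qquad A(s)=-U(s)^{-1}U'(s).$$
For a small $\eta>0$ depending only on $\chi$, the matrix $U$ is invertible and $\|A\|\le1$. The vector $UX$ is constant between impulses. Hence an impulse $\xi$ at time $s$ contributes $U(s)\xi$ to the state at time $\varepsilon/2$.

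On $[\varepsilon/2,\Lambda]$, take $A(s)=a(s)G$. Here $a$ is smooth, takes values in $[0,1]$, vanishes near $\varepsilon/2$, and has integral $\omega$. Before the initial time, put $A=0$.

Fix $d\in D$. Given $x$, let $y=e^{-\omega G}d-x$. For each $i$ with $y_i\ne0$, apply the impulse $|y_i|u/(\eta\varepsilon)$ at a time when $\chi(2s/\varepsilon)=\operatorname{sgn}(y_i)e_i$. With $m=\sum_i|y_i|/(\eta\varepsilon)$, we get
$$X(\Lambda-0)=e^{\omega G}(x+mu+y)=d+mw.$$
Finish with the impulse $mw_K$, as in (2.3).

This control has at most $n+1$ impulses. Their sizes, and the whole trajectory, are bounded by $C(|x|+|d|)/\varepsilon$, with $C$ depending only on $K$ and $D$. For fixed $\varepsilon$, the running and terminal costs are $o(|x|^\beta)$. Now (H2) gives (iii). ∎

Combining Theorems 3.4 and 4.2(i), we obtain the full solution of Problem (W) under (H1′).

**Corollary 4.4.** *Let (H1′) hold and $t<T$. Some $f\in\mathscr F_L$ satisfies $\mathscr Y_f(t)=\mathbb R^n$ if and only if $L(T-t)>\omega$.*

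## 5 Linear Time-Invariant Drifts

The drifts constructed above are in general nonlinear or time-varying. We now ask whether a constant matrix can do as well. Call a horizon $S=T-t>0$ *linearly sufficient* if $\mathscr Y_f(t)=\mathbb R^n$ for some $f(x)=Ax$ with $\|A\|\le L$.

We shall use Obrechkoff's inequality ([8]; see also [1, (1.3)]): *for $0\le\alpha\le\pi/2$, a non-zero polynomial of degree $d$ with non-negative coefficients has at most $2\alpha d/\pi$ zeros, counted with multiplicity, in $\{z\ne0\mid|\arg z|\le\alpha\}$.*

**Theorem 5.1.** *Let (H1) hold.*

*(i) If $0<\omega<\pi$, or if $K$ contains a line, then every $S>\omega/L$ is linearly sufficient.*

*(ii) Let $K$ be a ray and $D$ be bounded. If $n$ is odd, no horizon is linearly sufficient. If $n$ is even, the infimum of the linearly sufficient horizons is $n\pi/(2L)$.*

*Proof.* The states reachable from $x$ form the set $e^{SA}x+\mathscr R$, where $\mathscr R$ is the convex cone generated by the sets $e^{sA}K$, $0\le s\le S$. Hence $\mathscr R-D_\infty=\mathbb R^n$ implies that all states are feasible. A convex cone different from $\mathbb R^n$ lies in a closed half-space. So for bounded $D$, the condition $\mathscr R=\mathbb R^n$ is also necessary.

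(i) If $K$ contains a line, choose $A$ of small norm with a cyclic vector on this line. Then $\mathscr R=\mathbb R^n$.

Now let $0<\omega<\pi$. Choose $a\in(0,L)$ with $\omega<aS<\pi$. Then $w$ is a combination of $u$ and $e^{aSG}u$ with strictly positive coefficients. Consequently,
$$w=\int_{[0,S]}e^{asG}u\,d\mu(s),$$
where $\mu$ is a small positive multiple of Lebesgue measure plus positive masses at $0$ and $S$.

Choose distinct numbers $\lambda_1,\dots,\lambda_{n-2}\in(-a,a)$. Since $u,w$ form a basis of $\Pi$, there are linear forms $q_j$ on $\Pi$ with
$$q_j(u)=1,\qquad q_j(w)=\int e^{\lambda_js}d\mu(s).$$
In orthonormal coordinates $(y,z)\in\Pi\times\mathbb R^{n-2}$, define
$$A(y,z)=\Big(aGy,\ \big(\lambda_jz_j+\eta\,q_j(aGy-\lambda_jy)\big)_j\Big).$$
For small $\eta>0$, we have $\|A\|\le L$. Differentiation shows that
$$e^{sA}u=\Big(e^{asG}u,\ \eta\big(q_j(e^{asG}u)-e^{\lambda_js}\big)_j\Big).$$
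Thus $\int e^{sA}u\,d\mu=w$, and the $n$ coordinates of $e^{sA}u$ are linearly independent functions of $s$.

Suppose $\langle p,\cdot\rangle\ge0$ on $\mathscr R-D_\infty$. Then $\langle p,e^{sA}u\rangle\ge0$ on $[0,S]$. Also $\langle p,w\rangle\le0$, because $-w\in K-D_\infty$. Integrating against $\mu$ gives $\langle p,e^{sA}u\rangle\equiv0$, so $p=0$. Hence $\mathscr R-D_\infty=\mathbb R^n$.

(ii) Suppose $\mathscr R=\mathbb R^n$. Then $u$ is a cyclic vector of $A$. Since $-u\in\mathscr R$, we have $F(A)u=0$ for a finite sum
$$F(\lambda)=\sum_km_ke^{s_k\lambda},\qquad m_k>0,\quad s_k\in[0,S].$$
By cyclicity, $F(A)=0$, and the minimal polynomial of $A$ has degree $n$. So $F$ vanishes at the $n$ eigenvalues of $A$, with multiplicity. As $F>0$ on $\mathbb R$, no eigenvalue is real, and $n$ is even.

Let $P_j(z)=\sum_km_kz^{\lfloor js_k\rfloor}$. Then $P_j(e^{\lambda/j})\to F(\lambda)$ locally uniformly. Fix $L'>L$. By Hurwitz's theorem, for large $j$ the polynomial $P_j$ has at least $n$ non-zero roots with $|\arg z|\le L'/j$. Its degree is at most $jS$, so Obrechkoff's inequality gives $n\le2L'S/\pi$. Thus $S\ge n\pi/(2L)$.

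Conversely, let $n$ be even and $S>n\pi/(2L)$. Choose distinct $a_1,\dots,a_{n/2}\in(0,L]$ with $S_0=\sum_j\pi/a_j<S$. Let $A$ be skew-symmetric, with eigenvalues $\pm ia_j$ and cyclic vector $u$. Then
$$\prod_j\big(\mathrm{Id}+e^{\pi A/a_j}\big)=0.$$
Suppose $\langle p,e^{sA}u\rangle\ge0$ on $[0,S]$. For $s\in[0,S-S_0]$, apply the product to $e^{sA}u$, expand it, and pair with $p$. This gives a vanishing sum of non-negative terms, one of which is $\langle p,e^{sA}u\rangle$. So this function vanishes on an interval, and $p=0$. Hence $\mathscr R=\mathbb R^n$. ∎

The last product is the convolution of two-impulse sequences familiar from input shaping [13]. For purely imaginary eigenvalues, the count in (ii) corresponds to Logan's theorem [6] on zeros of positive-definite band-limited functions.

For bounded targets, Theorem 5.1 covers every cone. With a single impulse direction, the linear waiting time grows with the dimension or is infinite. With two independent directions, a suitable constant matrix reaches the same threshold as the whole class $\mathscr F_L$.

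## 6 Concluding Remarks

The shortest wait before the value function can be finite everywhere is determined by the Lipschitz constant and one angle. Under (H1′) and $\omega>0$, the threshold is not attained, and the total impulse required of the worst large states is inversely proportional to the excess time.

Some finer points are not settled here. We have found the order in Theorem 4.2, but not the best constants. For unbounded targets, Theorem 5.1 leaves out the case $\omega=\pi$ and the case of a pointed cone with $\omega=0$. Finally, Lemma 3.2 uses the Euclidean structure. Period bounds for Lipschitz equations have also been studied in Banach spaces [5], and one may ask for the corresponding waiting time in other norms.
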